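# Channel Echoes with Uncalibrated Clients: Training Limits of Linear Over-the-Air Aggregation in Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random orthogonalization, due to Wei, Shen, Yang and Poor, aggregates the updates of $K$ clients at an $M$-antenna base station after one common pilot. It leaves an interference floor of order $K/M$, which their enhanced design removes with one channel echo. The echo presumes that each client knows the phase offset between its transmit and receive chains. We study how far the floor can be lowered when these offsets are unknown and uniformly distributed. We assume i.i.d. Rayleigh fading, $K\le M$, a calibrated base station array, independent zero-mean symbols, linear data transmission, and an SNR equal to a sufficiently large fixed power of $M$.

Let $T$ be an even number of training slots with $T^2\log M=o(K)$ and $K/(MT)\to0$. We prove that the least normalized error is asymptotically $K/(MT)$ for complex-linear schemes and $\frac12(K/(MT))^2$ for real symbols. The lower bound covers every adaptive training protocol, even when all nodes share their observations for free. We then show that this law ends near $T=\sqrt K$. For fixed $a>0$ and $b>2$, and $M^a\le K\le M^{1-a}$, reaching error $M^{-b}$ takes $\Theta(\sqrt K)$ slots. The protocol that attains this order is analog, and each node uses only the signals it receives.

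## I. Introduction

Over-the-air computation lets the server in federated learning (FL) obtain a sum of model updates in a number of channel uses that does not grow with the number of clients. To keep this advantage, the channel training must also be short.

Wei, Shen, Yang and Poor [1] gave two designs with very short training for a base station (BS) with $M$ antennas. In *random orthogonalization*, the $K$ clients send one common pilot, and the BS combines the data with the received sum channel $\mathbf h_s=\sum_k\mathbf h_k$. The residual interference is of order $K/M$ relative to the signal, and this ratio enters their convergence bound. In the *enhanced* design, the BS echoes $\mathbf h_s$, client $k$ measures $g_k=\mathbf h_k^H\mathbf h_s$, and the client divides by $\operatorname{Re}g_k$. Two training slots then remove all interference.

The second design needs the baseband channels to be reciprocal. A client with its own oscillator actually measures $d_kg_k$, where $d_k$ is a phase that drifts over time [3], [4]. The basic uplink design is unaffected by $d_k$, but the enhanced design divides by the wrong number. The usual remedy is a calibration pilot for every client, which restores the overhead that the common pilot was meant to avoid.

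This paper asks what $T$ training slots can achieve when calibration is counted as training. We keep the Rayleigh model of [1], with $K\le M$, independent zero-mean symbols and linear data transmission, and add independent uniform client phases. When the SNR is a sufficiently large fixed power of $M$, the results are as follows.

1. **Short training divides the floor by $T$.** If $T$ is even, $T^2\log M=o(K)$ and $K/(MT)\to0$, the optimal error of complex-linear schemes is $(1+o(1))K/(MT)$. For real symbols, as used in [1], it is $(\frac12+o(1))(K/(MT))^2$. A grouped version of the echo attains both. Adaptive pilots, cooperation between nodes and extra data slots do not improve the constants.

2. **Removing the floor takes order $\sqrt K$ slots.** Fix $a>0$ and $b>2$. If $M^a\le K\le M^{1-a}$, error $M^{-b}$ needs $\Theta(\sqrt K)$ slots, whereas two suffice for calibrated clients. If $K/M$ is a small constant, our bounds differ by a factor $O(\sqrt{\log K})$. The construction tells every client its own offset without a backhaul and without collecting the clients' measurements.

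Section II reviews earlier work, and Section III gives the model. Sections IV and V describe the two designs. Section VI states the bounds, and Section VII concludes. The proofs are in the appendices.

## II. Related Works

**Aggregation from a sum channel.** Combining with the sum channel is analyzed by Amiri *et al.* [2] and in [1]. The channel echo is from [1]. These works bound the error of particular schemes. The Cramér–Rao benchmark in [1] treats the channel as known, so it does not constrain the training length.

**Calibration of clients.** Larsson [3] explains why independent oscillators break reciprocity. Dahl and Larsson [4], [5] study the consequences for over-the-air computation, and we adopt the model of [4], with stable amplitudes and drifting phases. Their calibration uses a pilot from each device. The estimator of Li, Yang and Guo [6] uses $K$ uplink symbols and $K$ reported scalars. Phase alignment by one-bit feedback also takes time linear in $K$ [7].

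**Fast calibration with a central processor.** The closest earlier results are the Avalanche method of Papadopoulos, Bursalioglu and Caire [8] and its generalization by Jiang *et al.* [9]. They observe that every pair of transmissions in opposite directions yields one equation in the calibration coefficients. Hence $K$ antennas can be calibrated in $O(\sqrt K)$ channel uses. The square-root count is theirs, and [9] also gives an identifiability condition and a Cramér–Rao bound for given pilots.

Forming those equations requires all received samples at one processor. In our setting, the clients would have to report order $K^{3/2}$ samples. We count every transmission and show that this report is unnecessary. We also determine the optimal error when there are too few equations to identify the offsets, for all adaptive protocols.

**Techniques.** Refining a beam by alternating uplink and downlink pilots is known as bi-directional training [10], [11]. Step (E2) below is an iteration of this kind. Our lower bound uses the standard method of conditioning a Gaussian matrix on adaptive products with it [12]. The additional step is to compare the resulting posterior of the offsets with a product of von Mises laws.

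## III. System Model

### A. FL Model

We consider the aggregation step of one learning round. Each of $K$ selected clients holds $N$ symbols $x_{k,1},\dots,x_{k,N}$ of its normalized update. The symbols are independent, have mean zero and variance one, and are independent of everything else. The server forms estimates $\tilde x_i$, with normalized error

$$
\mathcal E=\frac1{KN}\sum_{i=1}^N\mathbb E\Big|\tilde x_i-\sum_{k=1}^Kx_{k,i}\Big|^2 .
$$

The index $j=1$ refers to complex symbols, and $j=2$ to real symbols.

### B. Communication Model

The channel $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]\in\mathbb C^{M\times K}$ has i.i.d. $\mathcal{CN}(0,1/M)$ entries, with $K\le M$. The entries of $\mathbf D=\operatorname{diag}(d_1,\dots,d_K)$ are i.i.d. uniform on the unit circle and independent of $\mathbf H$. Both matrices are unknown and stay constant during the round. An uplink slot and a downlink slot produce, respectively,

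$$
\mathbf u=\mathbf H\mathbf a+\mathbf n\quad(\max_k|a_k|\le1),\qquad
\mathbf y=\mathbf D\mathbf H^H\mathbf f+\mathbf z\quad(\|\mathbf f\|\le1). \tag{1}
$$

The BS sees $\mathbf u$, and client $k$ sees $y_k$. The noises $\mathbf n\sim\mathcal{CN}(0,\frac{\sigma^2}M\mathbf I)$ and $\mathbf z\sim\mathcal{CN}(0,\sigma^2\mathbf I)$ are independent across slots, and $0<\sigma\le1$. Setting $\mathbf D=\mathbf I$ gives the channel of [1] with $\mathsf{SNR}=\sigma^{-2}$.

A protocol starts with at most $T$ training slots. Their directions are fixed in advance, but their contents may be adaptive and randomized.

A *linear data phase* follows. Client $k$ sends $\sum_ix_{k,i}\mathbf b_{k,i}$ over a block of uplink slots. From the received matrix $\mathbf Y_{\rm data}$, the BS outputs $\tilde x_i=\operatorname{tr}(\mathbf W_i^H\mathbf Y_{\rm data})$ if $j=1$, and the real part of this if $j=2$. The coefficients $\mathbf b_{k,i}$ and $\mathbf W_i$ depend on the training. Schemes that treat real and imaginary parts separately fall under $j=2$.

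We use two classes of protocols.

- In a **pooled** protocol, every choice may depend on the earlier training observations of all nodes. The data phase may use any number of slots and any power.
- In a **local** protocol, each node uses only its index and its own observations. The data phase uses one slot per symbol, with a precoding coefficient of modulus at most one.

Their infimal errors satisfy $\mathcal E_j^{\rm pool}(T)\le\mathcal E_j^{\rm loc}(T)$. We prove lower bounds for the first and upper bounds for the second.

Write

$$
\delta=\frac K{MT},\qquad \Lambda=\frac{T^2}K\log\frac{2M}\sigma .
$$

Let $\mathbf 1_S$ be the indicator vector of a set $S$, and let $\mathbf 1_k=\mathbf 1_{\{k\}}$. A star denotes conjugation. Put $\operatorname{ph}(x)=x/|x|$, with $\operatorname{ph}(0)=1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

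## IV. Grouped Channel Echo

The echo of a small group's sum channel is close to $d_k$ at each member $k$ of that group. The sum of all the group echoes is the echo of [1]. The first design uses both facts.

Split the clients into $m$ groups $\mathcal C_1,\dots,\mathcal C_m$ whose sizes differ by at most one. Let $n=\lceil K/m\rceil$.

**(G1) Group pilots.** In slot $l$, the members of $\mathcal C_l$ send $1$. The BS stores $\mathbf u_l=\mathbf H\mathbf 1_{\mathcal C_l}+\mathbf n_l$.

**(G2) Group echoes.** The BS sends each $\mathbf u_l/(3\sqrt n)$ in its own slot. After rescaling, client $k$ has

$$
r_{k,l}=d_k\mathbf h_k^H\mathbf u_l+3\sqrt n\,z_{k,l}.
$$

It sets $\hat d_k=\operatorname{ph}(r_{k,l(k)})$, where $l(k)$ is its own group.

**(G3) Model transmission.** Let $\tau^2=\sigma\sqrt K$. Client $k$ computes $\hat g_k=\hat d_k^*\sum_lr_{k,l}$ and multiplies each symbol by

$$
\tau\hat g_k/\max(|\hat g_k|,\tau)^2 .
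$$

**(G4) Server computation.** The BS combines with $\tau^{-1}\sum_l\mathbf u_l$. For real symbols, it takes the real part and multiplies by $1+\delta/2$.

The training takes $T=2m$ slots. If a vector in (G2) has norm above one, the BS sends zero in its place and outputs zero in (G4).

## V. Enhanced Design: The Grid Echo

The grouped echo is limited by interference within a group. The second design shapes beams whose *downlink* responses are known zero-one patterns. The *uplink* responses of these beams then display the offsets directly.

Assume $12\sqrt K\le T\le K$, and set

$$
m=\lfloor T/6\rfloor,\qquad n=\lceil K/m\rceil,\qquad L=\min\{\lfloor T/(4n)\rfloor,\lfloor\sqrt K\rfloor\}.
$$

Fill an $n\times m$ grid with the clients, row by row. Call the rows $\mathcal R_i$ and the columns $\mathcal C_l$. Let $k(i,l)$ be the client in an occupied cell $(i,l)$.

**(E1) Coarse calibration.** Run (G1) and (G2) on the columns. The BS keeps the vectors $\mathbf u_l$, and client $k$ keeps $\hat d_k$.

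**(E2) Row beams.** For each row $i$, start from $\mathbf f_i=\mathbf 0$ and repeat the following exchange $L$ times.

1. The BS sends $\mathbf f_i/(4\sqrt m)$. Client $k$ multiplies its sample by $4\sqrt m$ to get $\hat y_k$.
2. Every client $k$ sends $\hat d_k^*(1\{k\in\mathcal R_i\}-\hat y_k)/(4\sqrt m)$. The BS adds $4\sqrt m$ times the received vector to $\mathbf f_i$.

**(E3) Offset computation.** For each occupied cell, the BS sets $\check d_{k(i,l)}=\operatorname{ph}(\mathbf f_i^H\mathbf u_l)$. This uses no slot.

**(E4) Offset delivery.** For each column $l$, the BS sends $\sum_i\check d_{k(i,l)}\mathbf f_i/(4n\sqrt m)$, where the sum is over occupied cells. Each $k\in\mathcal C_l$ takes the phase $\tilde d_k$ of its sample in this slot.

**(E5) Aggregation.** Client $k$ multiplies its symbols by $\tilde d_k^*$. The BS combines with $\mathbf f=\sum_i\mathbf f_i$, and takes the real part if $j=2$.

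Any signal that would violate (1) is scaled down to meet the constraint. The final combiner is likewise limited to norm $4n\sqrt m$. The training takes $3m+2nL\le T$ slots.

**Remark 1.** Suppose there is no noise and (E2) has converged, so that $\mathbf D\mathbf H^H\mathbf f_i=\mathbf 1_{\mathcal R_i}$. Then

$$
\mathbf f_i^H\mathbf u_l=\mathbf 1_{\mathcal R_i}^T\mathbf D\mathbf 1_{\mathcal C_l}=d_{k(i,l)} .
$$

Thus $n$ beams and $m$ pilots reveal up to $nm$ offsets. The same beams return them to the clients, $n$ per slot. No report is needed because the BS already knows what the clients receive.

## VI. Performance Analyses

### A. Lower Bound

**Theorem 1 (All adaptive training protocols).** *Consider the model of Section III with $1\le T\le K/8$ and $j\in\{1,2\}$.*

*(a) We have $\mathcal E_j^{\rm pool}(T)\ge c\,\delta^je^{-C\Lambda}$.*

*(b) Along any sequence of parameters with $\delta\to0$ and $\Lambda\to0$,*

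$$
\mathcal E_j^{\rm pool}(T)\ge(1-o(1))\,\delta^j/j .
$$

*Proof.* See Appendix C. ∎

Informally, each uplink slot provides $M$ units of precision, to be shared among $K$ clients. A downlink slot can double the value of one uplink slot by removing the amplitude uncertainty. This gives at most $MT/K$ units per client. Beyond that, each pair of an uplink and a downlink slot carries $O(\log(2M/\sigma))$ nats about $\mathbf D$. These pairs matter only when $\Lambda$ is not small.

**Remark 2.** Random orthogonalization with one noisy pilot and complex symbols has error $(K+\sigma^2)^2/(MK)$. By Theorem 1(b), it is asymptotically optimal for $T=1$ and $j=1$ when $\log(2M/\sigma)\ll K\ll M$.

### B. Errors of the Two Designs

**Theorem 2 (Grouped echo).** *Let $T$ be even and $j\in\{1,2\}$. Along any sequence with $\delta\to0$, $T/K\to0$ and $\sigma\sqrt K=o(\delta^j)$,*

$$
\mathcal E_j^{\rm loc}(T)\le(1+o(1))\,\delta^j/j .
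$$

*Proof.* See Appendix D. ∎

**Theorem 3 (Grid echo).** *There is an absolute constant $C_0$ with the following property. If $M\ge C_0K$, $K\sigma^2\le1/C_0$ and $C_0\sqrt K\le T\le K$, then for $j\in\{1,2\}$,*

$$
\mathcal E_j^{\rm loc}(T)\le C\sqrt K\Big[\Big(\frac KM\Big)^{cT^2/K}+K\sigma^2\Big]+Ce^{-c\sqrt K}. \tag{2}
$$

*The same bound holds for the calibration error $K^{-1}\sum_k\mathbb E|\tilde d_k-d_k|^2$.*

*Proof.* See Appendix E. ∎

### C. Training Length, Clients and Antennas

**Corollary 4 (Short training).** *Let $\sigma=M^{-s}$ for a fixed $s\ge3$. Suppose that $M\to\infty$, $T$ is even, $T^2\log M=o(K)$ and $K/(MT)\to0$. For both local and pooled protocols, the optimal errors satisfy*

$$
\mathcal E_1(T)\sim\frac K{MT},\qquad \mathcal E_2(T)\sim\frac12\Big(\frac K{MT}\Big)^2 .
$$

*Proof.* We have $\Lambda\to0$ and $T/K\to0$. Since $\delta\ge1/M$, we also have $\sigma\sqrt K\le M^{-5/2}=o(\delta^2)$. Apply Theorems 1(b) and 2. ∎

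**Corollary 5 (Square-root threshold).** *Fix $a>0$, $b>2$ and $s\ge b+1$. Let $\sigma=M^{-s}$ and $M^a\le K\le M/C_0$. For either symbol type and either protocol class, let $T^\star$ be the least training length for which the optimal error is at most $M^{-b}$. For all large $M$,*

$$
c'\sqrt K\le T^\star\le C'\sqrt{\frac{K\log M}{\log(M/K)}},
$$

*where $c',C'>0$ depend only on $b$ and $s$. In particular, $T^\star=\Theta(\sqrt K)$ if also $K\le M^{1-a}$. If each client knows its offset, two slots suffice.*

*Proof.* Suppose $T\le c'\sqrt K$. Then $\delta\ge1/M$ and $\Lambda\le c'^2(s+2)\log M$. Theorem 1(a) gives an error of at least $cM^{-2-Cc'^2(s+2)}$. This exceeds $M^{-b}$ when $c'$ is small and $M$ is large.

For the upper bound, take $T$ to be the integer part of the stated expression, with $C'$ large. The conditions of Theorem 3 hold for large $M$, and each term of (2) is $o(M^{-b})$.

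The last claim is shown at the end of Appendix D. ∎

**Remark 3 (Scope).** The lower bound concerns one coherence block with fresh offsets. This fits newly selected clients, or oscillators that drift between rounds. Offsets that persist can be calibrated once and reused. We make no claim about nonlinear data coding or about convergence over many rounds. The two achievability results are high-SNR statements, and we have not optimized their SNR conditions.

## VII. Conclusions

The two-slot interference cancellation of [1] depends on calibrated clients. For linear aggregation with unknown client phases, in the high-SNR regimes of Corollaries 4 and 5, short training reduces the error only polynomially in $T$, and a grouped echo attains the optimal constant. Removing the floor needs order $\sqrt K$ slots. The grid echo attains this order using only over-the-air signals when $M^a\le K\le M^{1-a}$. Whether the additional factor $\sqrt{\log K}$ is needed when $K$ is proportional to $M$ remains open.

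## Appendix A: Preliminaries

We use three elementary facts.

**(F1)** If $\Xi$ is the average of $r$ independent unit exponentials, the Chernoff bound gives $\mathbb P(\Xi>4)\le e^{-r}$ and $\mathbb P(|\Xi-1|>t)\le2e^{-rt^2/8}$ for $0<t\le1$.

**(F2)** If $M\ge64K$, then $\|\mathbf H^H\mathbf H-\mathbf I\|\le16\sqrt{K/M}$ with probability at least $1-2e^{-K}$. To see this, apply (F1) with $t=8\sqrt{K/M}$ to $\|\mathbf H\mathbf v\|^2$ on a $1/4$-net of the unit sphere with at most $9^{2K}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on the net.

**(F3)** If $|d|=1$, then $|\operatorname{ph}(x)-d|\le2|x-d|$. This holds because $|\operatorname{ph}(x)-x|=\big||x|-1\big|\le|x-d|$.

We also use the chain rule for relative entropy, Pinsker's inequality, and the bound $\mathbb E(X-x_0)^2\ge e^{2h(X)}/(2\pi e)$, where $h$ is differential entropy [13].

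**A query model.** Let $\mathbf G_0$ be an independent copy of $\mathbf H$, and define

$$
\eta^2=\frac{\sigma^2}{2KT},\qquad\rho=(1+\eta^2)^{-1/2},\qquad\mathbf H'=\rho(\mathbf H+\eta\mathbf G_0).
$$

In the query model, an uplink query $\mathbf a$ returns $\mathbf H'\mathbf a$ and a downlink query $\mathbf f$ returns $\mathbf D\mathbf H^H\mathbf f$. Both answers are exact. Put

$$
\operatorname{loss}_1(x)=|x-1|^2,\qquad\operatorname{loss}_2(x)=(\operatorname{Re}x-1)^2 .
$$

**Lemma 1.** *For every pooled protocol with error $\mathcal E$ and $T\le K$, there is a deterministic query protocol with $p$ orthonormal uplink queries and $q$ orthonormal downlink queries, where $p+q=T$. Its transcript determines vectors $\mathbf w_1,\dots,\mathbf w_K$ such that*

$$
\frac1K\sum_k\mathbb E\operatorname{loss}_j(\mathbf w_k^H\mathbf h_k)\le\mathcal E .
$$

*Proof.* Pad the training to exactly $T$ slots. We first simulate it in the query model. Downlink noise is simply added to the answers.

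For the uplink, let $\mathbf A$ be the $K\times p$ pilot matrix. Since $\|\mathbf A\|^2\le KT$, the matrix $\boldsymbol\Gamma(\mathbf A)=\sigma^2\mathbf I-\eta^2\mathbf A^H\mathbf A$ is positive definite. Write it as $\mathbf R^H\mathbf R$, with $\mathbf R$ the upper triangular Cholesky factor. Column $s$ of $\mathbf R$ depends only on the first $s$ pilots.

Draw an $M\times p$ matrix $\mathbf G_1$ with i.i.d. $\mathcal{CN}(0,1/M)$ entries. Answer the $s$-th pilot with $\rho^{-1}\mathbf H'\mathbf a_s$ plus column $s$ of $\mathbf G_1\mathbf R$. The effective uplink noise is

$$
\boldsymbol\Omega=\eta\mathbf G_0\mathbf A+\mathbf G_1\mathbf R .
$$

Condition on $\mathbf H$, $\mathbf D$, the downlink noise and the protocol's random seed. The pilots are then a causal function $\mathbf A(\boldsymbol\Omega)$. Let $\varphi_{\boldsymbol\Gamma}$ be the density of $\mathbf G_1\mathbf R$ for a fixed $\boldsymbol\Gamma$. Multiplying the successive conditional densities shows that, given $\mathbf G_0$, the density of $\boldsymbol\Omega$ at $\boldsymbol\omega$ is

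$$
\varphi_{\boldsymbol\Gamma(\mathbf A(\boldsymbol\omega))}\big(\boldsymbol\omega-\eta\mathbf G_0\mathbf A(\boldsymbol\omega)\big).
$$

For fixed $\boldsymbol\omega$, averaging over $\mathbf G_0$ is a Gaussian convolution and gives $\varphi_{\sigma^2\mathbf I}(\boldsymbol\omega)$. The simulation therefore reproduces the joint law of $\mathbf H$, $\mathbf D$ and the observations.

In the data phase, the coefficient of $x_{k,i}$ in $\tilde x_i$ is $\mathbf w_{k,i}^H\mathbf h_k$, or its real part, where $\mathbf w_{k,i}=\mathbf W_i\mathbf b_{k,i}^*$. The symbols and the data noise are uncorrelated, so

$$
\mathcal E\ge\frac1{KN}\sum_{k,i}\mathbb E\operatorname{loss}_j(\mathbf w_{k,i}^H\mathbf h_k).
$$

Fix $i$, the seed, $\mathbf G_1$ and the downlink noise at values for which the loss is at most its average.

Finally, apply Gram–Schmidt to the queries in each direction. Replace a query in the span of its predecessors by any new orthogonal unit vector. The original answers are recovered by linearity. ∎

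**Conditional laws.** Fix the query protocol of Lemma 1. At any stage, collect the past queries as the columns of $\mathbf A$ and $\mathbf F$, and put

$$
\mathbf U=\mathbf H'\mathbf A,\qquad\mathbf X=\mathbf H^H\mathbf F,\qquad\mathbf Y=\mathbf D\mathbf X,\qquad\mathbf P=\mathbf I-\mathbf F\mathbf F^H .
$$

Each query is determined by earlier answers. By induction, conditioning on $\mathbf D$ and the transcript is therefore the same as conditioning on these linear measurements with the queries held fixed.

In orthonormal bases that extend $\mathbf F$ and $\mathbf A$, the pairs of corresponding entries of $\mathbf H$ and $\mathbf H'$ are independent, each with correlation $\rho$. The two conditional marginal laws are thus

$$
\mathbf H\overset d=\mathbf F\mathbf X^H+\mathbf P\big[\rho\mathbf U\mathbf A^H+\mathbf G(\mathbf I-\rho^2\mathbf A\mathbf A^H)^{1/2}\big], \tag{3}
$$

$$
\mathbf H'\overset d=\mathbf U\mathbf A^H+\big[\rho\mathbf F\mathbf X^H+(\mathbf I-\rho^2\mathbf F\mathbf F^H)^{1/2}\mathbf G\big](\mathbf I-\mathbf A\mathbf A^H),
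$$

where $\mathbf G$ has fresh i.i.d. $\mathcal{CN}(0,1/M)$ entries.

From now until the end of Appendix C, $s$ ranges over the times of uplink slots and $t$ over the times of downlink slots. A subscript on one of the matrices above denotes its value just before that slot. No subscript denotes its final value. Given $\mathbf D$ and the past,

$$
\mathbf y_t\sim\mathcal{CN}\Big(\mathbf D\boldsymbol\mu_t,\ \tfrac1M\mathbf D(\mathbf I-\rho^2\mathbf A_t\mathbf A_t^H)\mathbf D^H\Big),\qquad\boldsymbol\mu_t=\rho\mathbf A_t\mathbf U_t^H\mathbf f_t, \tag{4}
$$

$$
\mathbf u_s\sim\mathcal{CN}\Big(\rho\mathbf F_s\mathbf X_s^H\mathbf a_s,\ \tfrac1M(\mathbf I-\rho^2\mathbf F_s\mathbf F_s^H)\Big). \tag{5}
$$

The vector $\boldsymbol\mu_t$ is a function of the earlier transcript alone. For each client, define the following functions of the full transcript $\mathcal T$:

$$
\kappa_k=2M\Big|\sum_t\mu_{t,k}^*y_{t,k}\Big|,\qquad
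\nu_k=M\|\mathbf P\mathbf U\mathbf A^H\mathbf 1_k\|^2,\qquad
\ell_k=\|\mathbf A^H\mathbf 1_k\|^2 .
$$

The symbols $\overline{\mathbb E}$ and $\overline{\mathbb P}$ include an average over a uniformly chosen client. Note that $\overline{\mathbb E}\ell=p/K\le T/K$.

## Appendix B: Lemmas

**Lemma 2 (Total precision).** *We have $\mathbb E\sum_t\|\boldsymbol\mu_t\|^2\le p$, and*

$$
\overline{\mathbb E}(\kappa+\nu)\le\frac1\delta\min\Big\{4,\ 1+\frac T{\sqrt M}+2\sqrt\delta\Big\}.
$$

*Proof.* Let $\tilde{\mathbf u}_s=\mathbf P_s\mathbf u_s$. By (5), its conditional law is $\mathcal{CN}(0,\mathbf P_s/M)$, so $\mathbb E\|\tilde{\mathbf u}_s\|^2\le1$.

For $t>s$, the query $\mathbf f_t$ is orthogonal to the columns of $\mathbf F_s$. Hence

$$
\|\boldsymbol\mu_t\|^2=\rho^2\sum_{s<t}|\mathbf f_t^H\tilde{\mathbf u}_s|^2,\qquad
\sum_k\nu_k=M\sum_s\|\mathbf P\tilde{\mathbf u}_s\|^2 .
$$

Also $\|\tilde{\mathbf u}_s\|^2=\sum_{t>s}|\mathbf f_t^H\tilde{\mathbf u}_s|^2+\|\mathbf P\tilde{\mathbf u}_s\|^2$. With $S=\frac MK\mathbb E\sum_t\|\boldsymbol\mu_t\|^2$, these identities give

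$$
S+\overline{\mathbb E}\nu\le Mp/K. \tag{6}
$$

This proves the first claim.

Let $\tilde{\mathbf U}$ have columns $\tilde{\mathbf u}_s$. The mean of its Gram matrix is diagonal, with entries at most one. Each entry of the Gram matrix has variance at most $1/M$; for an off-diagonal entry, condition on the earlier column. Bounding the fluctuation by its Frobenius norm gives $\mathbb E\|\tilde{\mathbf U}\|^2\le1+p/\sqrt M$. Since $\|\boldsymbol\mu_t\|\le\|\tilde{\mathbf U}\|$,

$$
S\le\frac{Mq}K\Big(1+\frac p{\sqrt M}\Big). \tag{7}
$$

By (4), $y_{t,k}=d_k(\mu_{t,k}+\zeta_{t,k})$. Given $\mathbf D$ and the past, $\zeta_{t,k}$ has mean zero and variance at most $1/M$. The terms $\mu_{t,k}^*\zeta_{t,k}$ are therefore orthogonal in $t$, and

$$
\overline{\mathbb E}\Big|M\sum_t\mu_{t,k}^*\zeta_{t,k}\Big|^2\le S .
$$

It follows that $\overline{\mathbb E}\kappa\le2S+2\sqrt S$. With (6),

$$
\overline{\mathbb E}(\kappa+\nu)\le Mp/K+S+2\sqrt S .
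$$

The bound $4/\delta$ follows from $S\le Mp/K\le1/\delta$ and $\delta\le1$. For the other bound, use (7) on the middle term. ∎

A *von Mises law with concentration* $\kappa\ge0$ is a law of $e^{\mathrm i\theta}$ for which $\theta$ has density proportional to $e^{\kappa\cos(\theta-\theta_0)}$.

**Lemma 3 (Posterior of the offsets).** *For each $k$, the transcript determines a von Mises law $Q_k$ with concentration $\kappa_k$ such that $\chi_k=\operatorname{KL}(P_{d_k|\mathcal T}\,\|\,Q_k)$ satisfies $\overline{\mathbb E}\chi\le C\Lambda$.*

*Proof.* Let $P$ be the law of $(\mathbf D,\mathcal T)$. Define a second law $Q$ with the same prior and the same query rules, but with answers

$$
\mathbf y_t\sim\mathcal{CN}(\mathbf D\boldsymbol\mu_t,\mathbf I/M),\qquad
\mathbf u_s\sim\mathcal{CN}(0,\ \mathbf F_s\mathbf F_s^H+\mathbf P_s/M).
$$

Under $Q$, the likelihood of $\mathbf D$ is proportional to

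$$
\prod_k\exp\Big(2M\operatorname{Re}\Big[d_k^*\sum_t\mu_{t,k}^*y_{t,k}\Big]\Big).
$$

The posterior under $Q$ is thus a product of von Mises laws $Q_k$ with concentrations $\kappa_k$. Relative entropy to a product law is at least the sum of the marginal relative entropies. With the chain rule, this gives

$$
\sum_k\mathbb E\chi_k\le\mathbb E\operatorname{KL}(P_{\mathbf D|\mathcal T}\,\|\,Q_{\mathbf D|\mathcal T})\le\operatorname{KL}(P\|Q).
$$

We evaluate the right side slot by slot. For complex Gaussians with covariances $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1$ and mean difference $\mathbf v$, the relative entropy is

$$
\log\frac{\det\boldsymbol\Sigma_1}{\det\boldsymbol\Sigma_0}+\operatorname{tr}(\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma_0-\mathbf I)+\mathbf v^H\boldsymbol\Sigma_1^{-1}\mathbf v .
$$

Put $J=\log\frac M{1-\rho^2}$. By (4), a downlink slot preceded by $p'$ uplink slots contributes

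$$
p'\big[-\log(1-\rho^2)-\rho^2\big]\le p'J .
$$

By (5), an uplink slot $s$ preceded by $q'$ downlink slots contributes

$$
q'\Big[J+\frac{1-\rho^2}M-1\Big]+\rho^2\mathbb E\|\mathbf X_s^H\mathbf a_s\|^2\le q'J+\mathbb E\|\mathbf X^H\mathbf a_s\|^2 .
$$

Each pair of an uplink and a downlink slot is counted once, so the coefficients of $J$ sum to $pq$. Orthonormality, (4) and Lemma 2 give

$$
\sum_s\mathbb E\|\mathbf X^H\mathbf a_s\|^2\le\mathbb E\|\mathbf X\|_F^2\le p+qK/M\le T .
$$

Finally, $(1-\rho^2)^{-1}=1+2KT/\sigma^2\le3M^2/\sigma^2$. Hence $\operatorname{KL}(P\|Q)\le pqJ+T\le CK\Lambda$. ∎

For a random point $d$ on the unit circle, define

$$
V=\operatorname{Var}(d)\ \text{ if }j=1,\qquad
V=\min_{|\beta|=1}\operatorname{Var}(\operatorname{Re}(\beta d))\ \text{ if }j=2 .
$$

**Lemma 4 (Variance near a von Mises law).** *Suppose the law of $d$ has relative entropy at most $\chi$ with respect to a von Mises law with concentration $\kappa$.*

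*(i) We have $1/V\le C(1+\kappa)^je^{2j\chi}$.*

*(ii) For every $\epsilon>0$, there are $\chi_0,\kappa_0>0$, depending only on $\epsilon$, such that $\chi\le\chi_0$ implies $1/V\le(1+\epsilon)\,j\,(\kappa+\kappa_0)^j$.*

*Proof.* Write $d=e^{\mathrm i\theta}$ with $\theta\in(-\pi,\pi]$. Rotating the circle changes neither $V$ nor $h(\theta)$.

(i) Restricting the integral to $|\theta|\le(1+\kappa)^{-1/2}$ shows that $\int e^{\kappa(\cos\theta-1)}d\theta\ge(1+\kappa)^{-1/2}$. The von Mises density is therefore at most $\sqrt{1+\kappa}$, and

$$
h(\theta)\ge-\chi-\tfrac12\log(1+\kappa).
$$

For $j=1$, rotate so that $\mathbb Ed\ge0$. Then

$$
V=1-(\mathbb Ed)^2\ge\mathbb E(1-\cos\theta)\ge\tfrac2{\pi^2}\mathbb E\theta^2\ge ce^{2h(\theta)} .
$$

For $j=2$, rotate so that $V=\operatorname{Var}(\cos\theta)$. Write $\mathbb E\cos\theta=\cos\theta_1$ with $\theta_1\in[0,\pi]$. We have

$$
|\cos\theta-\cos\theta_1|\ge2\sin^2\frac{|\theta|-\theta_1}2\ge\frac2{\pi^2}(|\theta|-\theta_1)^2 .
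$$

Since $h(|\theta|)\ge h(\theta)-\log2$, Jensen's inequality gives

$$
V\ge c\big(\mathbb E(|\theta|-\theta_1)^2\big)^2\ge ce^{4h(\theta)} .
$$

(ii) Suppose the claim fails. Then there is a sequence of laws, indexed by $r$, with $\chi\to0$ and $j(\kappa+r)^jV<1/(1+\epsilon)$. In particular $V\to0$, so (i) forces $\kappa\to\infty$.

Center each von Mises law at zero. Under these laws, $\sqrt\kappa\,\theta$ converges in distribution to a standard normal $Z$, by dominated convergence of the rescaled densities. By Pinsker's inequality, the same holds under the given laws.

Variance is lower semicontinuous under convergence in distribution. Indeed, it equals $\frac12\mathbb E(X-X')^2$ for an independent copy $X'$, and Fatou's lemma applies.

For $j=1$, we have $V\ge\operatorname{Var}(\sin\theta)$, so $\liminf\kappa V\ge1$.

For $j=2$, write $V=\operatorname{Var}(b_1\cos\theta+b_2\sin\theta)$ with $b_1^2+b_2^2=1$. Let $B=(b_1^2+\kappa b_2^2)^{1/2}$, which is eventually at least one. Along a subsequence, $(b_1,\sqrt\kappa\,b_2)/B$ tends to a unit vector $(u,v)$. Then

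$$
\frac\kappa B\big[b_1(\cos\theta-1)+b_2\sin\theta\big]\ \Longrightarrow\ -\tfrac u2Z^2+vZ .
$$

The limit has variance $u^2/2+v^2\ge1/2$. So $\liminf\kappa^2V\ge1/2$ along this subsequence.

Both cases contradict the choice of the sequence. ∎

**Lemma 5 (From offset uncertainty to aggregation error).** *Let $V_k$ be the quantity $V$ for the posterior of $d_k$, and let $R_k=\mathbb E[\operatorname{loss}_j(\mathbf w_k^H\mathbf h_k)\mid\mathcal T]$. If $\ell_k<1$, then*

$$
\frac1{R_k}\le1+\frac1{V_k}+\frac{j\nu_k}{1-\ell_k}.
$$

*Proof.* We have $\mathbf X^H\mathbf 1_k=d_k\mathbf Y^H\mathbf 1_k$. By (3),

$$
\mathbf w_k^H\mathbf h_k=\beta d_k+\gamma+\xi,\qquad
\beta=\mathbf w_k^H\mathbf F\mathbf Y^H\mathbf 1_k,\qquad
\gamma=\rho\mathbf w_k^H\mathbf P\mathbf U\mathbf A^H\mathbf 1_k .
$$

Given $(\mathbf D,\mathcal T)$, the term $\xi$ is a centered circular Gaussian with variance $v=(1-\rho^2\ell_k)\|\mathbf P\mathbf w_k\|^2/M$. The numbers $\beta,\gamma,v$ depend only on $\mathcal T$. By Cauchy–Schwarz, $|\gamma|^2\le v\nu_k/(1-\ell_k)$.

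Let $B\ge0$ satisfy $B^2=\operatorname{loss}_j(\beta\,\mathbb E[d_k|\mathcal T]+\gamma)$. The bias–variance decomposition gives

$$
R_k\ge B^2+|\beta|^2V_k+v/j .
$$

The triangle inequality gives $1\le B+|\beta|+|\gamma|$. By Cauchy–Schwarz,

$$
1\le(B+|\beta|+|\gamma|)^2\le\Big(B^2+|\beta|^2V_k+\frac vj\Big)\Big(1+\frac1{V_k}+\frac{j\nu_k}{1-\ell_k}\Big).\qquad∎
$$

## Appendix C: Proof of Theorem 1

By Lemma 1, it suffices to bound $\overline{\mathbb E}R$ from below.

(a) Apply Markov's inequality, using $T\le K/8$ and Lemmas 2 and 3. Each of the events

$$
\ell>1/2,\qquad\kappa+\nu>16/\delta,\qquad\chi>4C\Lambda
$$

has $\overline{\mathbb P}$-probability at most $1/4$, where $C$ is the constant of Lemma 3. With probability at least $1/4$, none of them occurs. In that case, Lemmas 4(i) and 5 and $\delta\le1$ give $1/R\le C\delta^{-j}e^{C\Lambda}$. This proves (a).

(b) Since $\Lambda\to0$, we have $T^2/K\to0$. Hence $T/K\to0$ and $T/\sqrt M\to0$.

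Fix $\epsilon>0$ and take $\chi_0,\kappa_0$ from Lemma 4(ii). By Markov's inequality, the event

$$
\mathcal A=\{\chi\le\chi_0,\ \ell\le\epsilon/(1+\epsilon)\}
$$

has $\overline{\mathbb P}$-probability $1-o(1)$. Put $W=\kappa+\nu+\kappa_0+1$. On $\mathcal A$, Lemmas 4(ii) and 5 give

$$
1/R\le1+(1+\epsilon)j\big[(\kappa+\kappa_0)^j+\nu\big]\le(1+\epsilon)\,j\,W^j .
$$

Lemma 2 gives $\overline{\mathbb E}W\le(1+o(1))/\delta$. By Jensen's inequality conditional on $\mathcal A$,

$$
\overline{\mathbb E}R\ge\frac{\overline{\mathbb P}(\mathcal A)^{j+1}}{(1+\epsilon)\,j\,(\overline{\mathbb E}W)^j}\ge\frac{1-o(1)}{1+\epsilon}\cdot\frac{\delta^j}j .
$$

All estimates are uniform over protocols. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

Use the grouped echo with $m=T/2$. The assumptions imply $M\to\infty$. Eventually they also imply $\tau\le1/4$, $mn\le2K$ and $\delta\ge1/M$.

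By (F1), the power constraint in (G2) is violated with probability at most $me^{-M}$. The conditional error is then one. This contributes $o(\delta^2)$, so we analyze the protocol with the constraint ignored.

**The effective gain.** Put $\mathbf f=\sum_l\mathbf u_l$ and $g_k=\mathbf h_k^H\mathbf f$. Write

$$
\sum_lr_{k,l}=d_k\tilde g_k,\qquad\tilde g_k=g_k+\omega_k .
$$

Here $\omega_k$ is a centered circular Gaussian with variance $9mn\sigma^2\le18K\sigma^2$. It is independent of $\mathbf H$ and of the uplink noise.

Let $\phi_k=\arg(\hat d_kd_k^*)$. Before the real-symbol adjustment in (G4), the gain of client $k$ is $e^{-\mathrm i\phi_k}\psi_k$, where

$$
\psi_k=\frac{g_k^*\tilde g_k}{\max(|\tilde g_k|,\tau)^2},\qquad
|\psi_k-1|\le1\{|\tilde g_k|<\tau\}+\frac{|\omega_k|}\tau .
$$

**Truncation and noise.** Given $\mathbf h_k$, the variable $\tilde g_k$ is Gaussian with mean $\|\mathbf h_k\|^2$ and some variance $v>0$. If $\|\mathbf h_k\|^2\ge1/2$, its density on the disk of radius $1/4$ about zero is at most $e^{-1/(16v)}/(\pi v)\le C$. Together with (F1), this gives

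$$
\mathbb E|\psi_k-1|^2\le C\big(\tau^2+e^{-cM}+K\sigma^2/\tau^2\big)\le C\big(\sigma\sqrt K+e^{-cM}\big). \tag{8}
$$

Since $\mathbb E\|\mathbf f\|^2\le2K$, the data noise contributes at most $C\sigma^2/(M\tau^2)\le C\sigma\sqrt K$. Both this term and (8) are $o(\delta^j)$.

**The phase error.** Let $n_k$ be the size of the group of client $k$. Conditioning on $\mathbf h_k$ shows that $\phi_k$ has the law of $\arg(1+\varsigma Z_0)$. Here $Z_0\sim\mathcal{CN}(0,1)$ is independent of $\mathbf h_k$, and

$$
\varsigma^2=\frac{n_k-1+\sigma^2}{M\|\mathbf h_k\|^2}+\frac{9n\sigma^2}{\|\mathbf h_k\|^4}.
$$

Uniformly in $k$, we have $n_k\sim2K/T\to\infty$. Also $n\sigma^2\le K\sigma^2=o(\delta)$. The variable $M\|\mathbf h_k\|^2$ is Gamma with shape $M$, so $\|\mathbf h_k\|^{-2}\to1$ in $L^r$ for every fixed $r$. Hence $\varsigma/\sqrt{2\delta}\to1$ in every $L^r$.

For all complex $w$, we have $|\arg(1+w)-\operatorname{Im}w|\le C|w|^2$. It follows that $\phi_k/\sqrt\delta$ converges in every $L^r$ to the standard normal $Z=\sqrt2\operatorname{Im}Z_0$.

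For complex symbols,

$$
\mathbb E|e^{-\mathrm i\phi_k}-1|^2\le\mathbb E\phi_k^2=(1+o(1))\delta .
$$

For real symbols,

$$
(1+\delta/2)\cos\phi_k-1=\tfrac12(\delta-\phi_k^2)+O(\phi_k^4+\delta\phi_k^2).
$$

The second moment of this expression is

$$
(1+o(1))\frac{\delta^2}4\,\mathbb E(1-Z^2)^2=(1+o(1))\frac{\delta^2}2 .
$$

Combining either estimate with (8) by the triangle inequality in $L^2$ proves the theorem. ∎

If each client knows its offset, take $m=1$ and $\hat d_k=d_k$, and omit the factor $1+\delta/2$. This is a power-limited form of the enhanced design of [1]. Now $\phi_k=0$, so the argument for (8) bounds the error by $C(\sigma\sqrt K+e^{-cM})$ whenever $\tau\le1/4$. Under the assumptions of Corollary 5, this is $o(M^{-b})$.

## Appendix E: Proof of Theorem 3

For $C_0\ge12$, the parameters of Section V satisfy

$$
m\ge\sqrt K,\qquad mn\le2K,\qquad n\le2\sqrt K,\qquad
L\ge\min\Big\{\frac{T^2}{192K},\lfloor\sqrt K\rfloor\Big\},\qquad L\ge1 .
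$$

Put $\lambda=\sqrt{K/M}+\sigma\sqrt K$. Since $\lambda\le2/\sqrt{C_0}$, we may make $\lambda$ smaller than any prescribed absolute constant.

**A good event.** Let $\mathcal G$ be the event that all of the following hold.

1. $\|\mathbf H^H\mathbf H-\mathbf I\|\le16\sqrt{K/M}$. In particular, the singular values of $\mathbf H$ lie in $[0.9,1.1]$.
2. Every uplink training noise has norm at most $2\sigma$, and every downlink training noise has norm at most $2\sigma\sqrt K$.
3. The $K$ noise samples that the clients use in (E4) form a vector of norm at most $2\sigma\sqrt K$.
4. In (E1), every client $k$ has $|z_{k,l(k)}|\le\sigma\sqrt m$ and
$$
\Big|\mathbf h_k^H\sum_{k'\in\mathcal C_{l(k)}\setminus\{k\}}\mathbf h_{k'}\Big|\le\|\mathbf h_k\|\sqrt{mn/M}.
$$

By the Gaussian tail, each inequality in item 4 fails with probability at most $e^{-m}$. With (F1) and (F2), this gives $\mathbb P(\mathcal G^c)\le CKe^{-\sqrt K}$.

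We follow the protocol on $\mathcal G$ without the power scaling, and check at each step that the scaling is never triggered.

**Step (E1).** We have $\|\mathbf u_l\|\le1.1\sqrt n+2\sigma\le3\sqrt n$, so the power constraint holds. Items 1, 2 and 4 give $|d_k^*r_{k,l(k)}-1|\le C\lambda$.

Let $\hat{\mathbf D}=\operatorname{diag}(\hat d_k)$. By (F3), $\|\hat{\mathbf D}-\mathbf D\|\le C\lambda$. Both diagonal matrices are unitary, so for an absolute constant $C_1$,

$$
\|\mathbf I-\mathbf D\mathbf H^H\mathbf H\hat{\mathbf D}^H\|=\|\mathbf D^H\hat{\mathbf D}-\mathbf H^H\mathbf H\|\le C_1\lambda\le\tfrac14 . \tag{9}
$$

**Step (E2).** Fix a row $i$. Let $\mathbf f^{(t)}$ be its beam after $t$ exchanges, and let $\mathbf e^{(t)}=\mathbf 1_{\mathcal R_i}-\mathbf D\mathbf H^H\mathbf f^{(t)}$. With $\mathbf z$ and $\mathbf n$ the noises of the next exchange,

$$
\mathbf f^{(t+1)}=\mathbf f^{(t)}+\mathbf H\hat{\mathbf D}^H(\mathbf e^{(t)}-4\sqrt m\,\mathbf z)+4\sqrt m\,\mathbf n,
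$$

$$
\mathbf e^{(t+1)}=(\mathbf I-\mathbf D\mathbf H^H\mathbf H\hat{\mathbf D}^H)\mathbf e^{(t)}+4\sqrt m\,\mathbf D\mathbf H^H(\mathbf H\hat{\mathbf D}^H\mathbf z-\mathbf n).
$$

The last term has norm at most $20\sigma\sqrt{mK}$, and $\|\mathbf e^{(0)}\|\le\sqrt m$. By (9),

$$
\|\mathbf e^{(t)}\|\le\sqrt m\big[(C_1\lambda)^t+30\sigma\sqrt K\big]\le1.1\sqrt m .
$$

Each client's amplitude is therefore at most $1.1/4+2\sigma\sqrt K\le1$.

The component of $\mathbf f^{(t)}$ in the range of $\mathbf H$ has norm at most $\|\mathbf H^H\mathbf f^{(t)}\|/0.9\le3\sqrt m$. The orthogonal component comes only from uplink noise. Since $L\le\sqrt K$, its norm is at most $8L\sigma\sqrt m\le\sqrt m$. Hence $\|\mathbf f^{(t)}\|\le4\sqrt m$. This verifies the constraints on the BS in (E2), (E4) and (E5).

Let $\mathbf e_i$ be the final residual of row $i$, and put $\varepsilon=(C_1\lambda)^L+30\sigma\sqrt K$. Then

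$$
\sum_i\|\mathbf e_i\|^2\le2K\varepsilon^2,\qquad
\mathbf f_i^H\mathbf H=(\mathbf 1_{\mathcal R_i}-\mathbf e_i)^H\mathbf D. \tag{10}
$$

**Step (E3).** For $k=k(i,l)$, (10) gives

$$
\mathbf f_i^H\mathbf u_l=d_k-\mathbf e_i^H\mathbf D\mathbf 1_{\mathcal C_l}+\mathbf f_i^H\mathbf n_l .
$$

The squared modulus of the second term is at most $n\sum_{k'\in\mathcal C_l}|e_{i,k'}|^2$. That of the third is at most $64m\sigma^2\le\varepsilon^2$. Summing over occupied cells and using (F3),

$$
\sum_k|\check d_k-d_k|^2\le CnK\varepsilon^2 .
$$

**Step (E4).** After multiplication by $4n\sqrt m$, the sample of client $k\in\mathcal C_l$ is

$$
\check d_k-\sum_i\check d_{k(i,l)}e_{i,k}+4n\sqrt m\,z_k .
$$

By Cauchy–Schwarz and (10), the squared moduli of the second terms sum to at most $2nK\varepsilon^2$. By item 3, those of the third terms sum to at most $64n^2mK\sigma^2\le nK\varepsilon^2$. By (F3),

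$$
\sum_k|\tilde d_k-d_k|^2\le CnK\varepsilon^2. \tag{11}
$$

**Step (E5).** By (10), the gain of client $k$ is

$$
\Big(1-\sum_ie_{i,k}\Big)^*d_k\tilde d_k^* .
$$

By (10), (11) and Cauchy–Schwarz, the squared distances of these gains from one sum to at most $CnK\varepsilon^2$. The data noise has variance

$$
\sigma^2\|\mathbf f\|^2/M\le16n^2m\sigma^2/M\le nK\varepsilon^2 .
$$

Taking a real part does not increase the error. So on $\mathcal G$, the normalized aggregation and calibration errors are both at most $Cn\varepsilon^2\le C\sqrt K\varepsilon^2$.

**The complement of $\mathcal G$.** The combiner always satisfies $\|\mathbf f\|^2\le16n^2m\le64K^{3/2}$. The conditional aggregation error is thus at most $CK^{3/2}(1+\|\mathbf H\|_F^2/K)$. The calibration error is at most $4$.

We have $\mathbb E(\|\mathbf H\|_F^2/K)^2\le2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most

$$
CK^{3/2}\,\mathbb P(\mathcal G^c)^{1/2}\le Ce^{-c\sqrt K}.
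$$

**Bounding $\varepsilon$.** If $K\sigma^2\ge K/M$, then $(C_1\lambda)^{2L}\le(C_1\lambda)^2\le CK\sigma^2$.

Otherwise $(C_1\lambda)^2\le4C_1^2K/M\le(K/M)^{1/2}$ for large $C_0$, and so

$$
(C_1\lambda)^{2L}\le(K/M)^{T^2/(384K)}+e^{-c\sqrt K}.
$$

Substituting into $C\sqrt K\varepsilon^2$ proves (2). ∎

## References

[1] X. Wei, C. Shen, J. Yang, and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," arXiv:2210.09881, 2022.

[2] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, 2021.

[3] E. G. Larsson, "Massive synchrony in distributed antenna systems," *IEEE Trans. Signal Process.*, vol. 72, pp. 855–866, 2024.

[4] M. Dahl and E. G. Larsson, "Hybrid channel estimation with quantized phase feedback for over-the-air computation," arXiv:2601.16054, 2026.

[5] M. Dahl and E. G. Larsson, "Decentralized power control for over-the-air computation with phase noise," arXiv:2606.19102, 2026.

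[6] X. Li, Y. Yang, and T. Guo, "Which chains to calibrate for physical backpropagation: Per-user factors versus base-station chains," arXiv:2611.02390, 2026.

[7] R. Mudumbai, J. Hespanha, U. Madhow, and G. Barriac, "Distributed transmit beamforming using feedback control," *IEEE Trans. Inf. Theory*, 2010.

[8] H. Papadopoulos, O. Y. Bursalioglu, and G. Caire, "Avalanche: Fast RF calibration of massive arrays," in *Proc. IEEE GlobalSIP*, 2014.

[9] X. Jiang, A. Decurninge, K. Gopala, F. Kaltenberger, M. Guillaud, D. Slock, and L. Deneire, "A framework for over-the-air reciprocity calibration for TDD massive MIMO systems," arXiv:1710.10830, 2017.

[10] A. Tölli *et al.*, "Distributed coordinated transmission with forward-backward training for 5G radio access," arXiv:1802.04309, 2018.

[11] B. Gouda, I. Atzeni, and A. Tölli, "Pilot-aided distributed multi-group multicast precoding design for cell-free massive MIMO," arXiv:2211.07172, 2022.

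[12] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
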